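\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{QUANTIZING DISCRETE DISTRIBUTIONS FOR ALL PERMUTATION-INVARIANT NORMS AT ONCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a distribution on $m$ letters can be quantized with $R$ bits when neither the encoder nor the decoder knows how the error will be measured. Under each measure, the worst-case error is compared with that of the best quantizer designed for this measure. As $m$ and $R/m$ tend to infinity, the smallest ratio attainable simultaneously for all permutation-invariant norms tends to an explicit constant $\kappa\approx1.113$. If asymmetric norms are also admitted, it tends to $e/2$, and is attained by a boundary-corrected dual type lattice. For the ordinary type lattice the ratio tends to $e$. In both settings, two measures already force the whole limiting loss, and the optimal ratio is bounded by an absolute constant at all rates.
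\end{abstract}

\section{INTRODUCTION}

Quantized distributions are transmitted in two-part universal codes~\cite{Rissanen} and stored in histogram-based image descriptors. Reznik~\cite{Reznik} treated their design as a covering problem for the simplex. He proposed rounding to the {\em type lattice}, and suggested the {\em dual type lattice} as a possible improvement. Later work has examined optimal types~\cite{BG}, companders~\cite{ATP}, and stability of lattice quantizers~\cite{LGF}. For high-rate quantization under one fixed norm, see~\cite{GL,Kostina}.

The rounding algorithm of~\cite{Reznik} has a notable feature: it takes no distance measure as input. The same output is analyzed there under the $L_1$, $L_2$, and $L_\infty$ norms. This is useful when a histogram is compressed once and later read by applications with different notions of accuracy. We ask how much this feature must cost, and which quantizer having it is best.

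The closest studies that we know of concern {\em universal distortion}, where the codebook is fixed in advance but the encoder is told the measure. For finite alphabets and additive measures, this costs a logarithmic number of bits per block~\cite{MW,Merhav}. For a Gaussian source and quadratic measures, it costs at most $0.11$ bit per coordinate~\cite{HOP}. In our problem the encoder is not told either. In this respect the problem resembles all-norm approximation in scheduling~\cite{AERW,GM}, from which we borrow the use of sums of largest coordinates. Estimates up to constant factors are known for entropy numbers in symmetric spaces~\cite{Schutt,EN}, and for cubes inscribed in unconditional bodies~\cite{BN}. Our interest is in the sharp constants.

We show that, for large alphabets and many bits per letter, one quantizer can come within a factor of about $1.113$ of the optimal worst-case error under every permutation-invariant norm, and that no smaller factor is possible. If measures may distinguish overestimates from underestimates, the answer is $e/2$. The reason is geometric. The intersection of all permutation-invariant convex bodies of unit volume in the zero-sum hyperplane is almost a scaled Voronoi cell of the dual type lattice.

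Section~2 sets up the question, and Section~3 answers it (Theorem~\ref{th:main}). Section~4 gives fast algorithms approaching both constants. Section~5 compares them with the type lattice, and Section~6 concludes.

\section{STATEMENT OF THE PROBLEM}

Let $\Omega_m$ be the simplex of distributions on $m\geqslant3$ letters, and put $d=m-1$. Differences of distributions lie in
\[
H=\Bigl\{y\in\mathbb{R}^m : \textstyle\sum_i y_i=0\Bigr\}.
\]
By a {\em measure} we mean a convex, positively homogeneous function $N$ on $H$ that is positive away from $0$ and unchanged by permutations of the coordinates. Let $\cG$ be the class of all measures. Let $\cN\subset\cG$ consist of the {\em norms}, that is, the measures with $N(-y)=N(y)$. All $L_r$ norms, $1\leqslant r\leqslant\infty$, belong to $\cN$. The largest underestimate $\max_i y_i$ and the largest overestimate $\max_i(-y_i)$ belong to $\cG\setminus\cN$.

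A {\em quantizer of rate $R$} is any map $f:\Omega_m\to\Omega_m$ with at most $2^R$ values. Put
\[
D_N(f)=\sup_{p\in\Omega_m}N\bigl(p-f(p)\bigr),\qquad D_N^*(R)=\inf_f D_N(f),
\]
where $f$ ranges over quantizers of rate $R$. Thus $D_N^*(R)$ is the covering radius studied in~\cite{Reznik}. The {\em loss} of $f$ over a class $\mathcal F$ of measures, and the optimal loss, are
\begin{equation}
\beta_{\mathcal F}(f)=\sup_{N\in\mathcal F}\frac{D_N(f)}{D_N^*(R)},\qquad
\beta^*_{\mathcal F}(m,R)=\inf_f\beta_{\mathcal F}(f).
\end{equation}
Our task is to find $\beta^*_{\cG}$ and $\beta^*_{\cN}$.

On $H$ and its translates, $\vol$ denotes Lebesgue measure in any $d$ of the $m$ coordinates. In particular, $\vol\Omega_m=1/d!$. We call $N$ {\em normalized} if its ball $K_N=\{y\in H:N(y)\leqslant1\}$ has volume~$1$. Rescaling a measure does not affect the loss. Define
\begin{equation}
s=(2^R\,d!)^{-1/d},\qquad \varepsilon=\frac{\ln m}{m}+2^{-R/(3m)},
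\end{equation}
and note that $1\leqslant s\,d\,2^{R/d}\leqslant e$. If all errors of a quantizer of rate $R$ lie in a compact set $E$, then at most $2^R$ translates of $E$ cover $\Omega_m$. Therefore
\begin{equation}
\vol E\geqslant s^d,\qquad\text{and}\qquad D_N^*(R)\geqslant s\ \text{ for normalized }N. \label{eq:volbound}
\end{equation}

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

\section{PERFORMANCE LIMITS}

\subsection{Notation and known facts}

Let $T_k(y)$ be the sum of the $k$ largest coordinates of $y$, and let $\bar k=\min(k,m-k)$. For $y\in H$, the sequence $T_k(y)$ is concave in $k$ and vanishes at $k=0,m$. Also $T_{m-k}(y)=T_k(-y)$, so that $T_k(y)\leqslant\bar k\,\|y\|_\infty$. We use three classical facts.
\begin{enumerate}
\item[(F1)] If $y,z\in H$ and $T_k(y)\leqslant T_k(z)$ for all $k$, then $y$ is a convex combination of permutations of $z$~\cite{MOA}. Hence $N(y)\leqslant N(z)$ for all $N\in\cG$.
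\item[(F2)] For every convex body $K\subset\mathbb{R}^l$ there is a periodic set $\Lambda$ with $\Lambda+K=\mathbb{R}^l$, having at most $Cl^2/\vol K$ points per unit volume. This is a weak form of Rogers' theorem~\cite{Rogers}.
\item[(F3)] Marginals of log-concave functions are log-concave. A log-concave random variable with $\E|X|\leqslant2$ satisfies $\Pr(|X|>t)\leqslant Ce^{-ct}$~\cite{BGVV}.
\end{enumerate}
By (F3), among parallel sections of an origin-symmetric convex body the central one is largest. Slicing the cube and the cross-polytope according to $\sum_i y_i$ gives
\begin{equation}
\vol K_{L_\infty}\geqslant 2^d/m,\qquad \vol K_{L_1}\geqslant 2^d/m!\,. \label{eq:sections}
\end{equation}

For $1\leqslant j\leqslant d$, the {\em glue vector} $v_j$ has its first $j$ coordinates equal to $1-j/m$ and the others equal to $-j/m$. These vectors form a basis of the lattice $A_d^*$, the orthogonal projection of $\mathbb{Z}^m$ onto $H$~\cite{SPLAG}. They span a parallelepiped of volume $1/m$. A vector $y\in H$ with nonincreasing coordinates equals $\sum_j g_jv_j$, where $g_j=y_j-y_{j+1}\geqslant0$, and then
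\begin{equation}
T_k(y)=\sum_{j=1}^d G_{kj}\,g_j,\qquad G_{kj}=T_k(v_j)=\min(j,k)-\frac{jk}{m}. \label{eq:G}
\end{equation}
Let $a_1,\ldots,a_d\geqslant0$ be not all zero, and put $W_j=\sum_k a_kG_{kj}$. The body $\{\sum_k a_kT_k\leqslant1\}$ consists of $m!$ copies of the simplex $\{g\geqslant0,\ \sum_j W_jg_j\leqslant1\}$. Hence
\begin{equation}
\vol\Bigl\{y\in H:\sum_k a_kT_k(y)\leqslant1\Bigr\}=\frac{m!}{m\,d!\,\prod_j W_j}=\frac1{\prod_j W_j}. \label{eq:lorentz}
\end{equation}

\subsection{Errors that are small under every measure}

Two polytopes will serve as error sets:
\begin{align*}
\Pi_m&=\Bigl\{y\in H: T_k(y)\leqslant \tfrac{k(m-k)}{2m}\ \text{ for all }k\Bigr\},\\
\Gamma_m&=\Bigl\{y\in H: T_k(y)\leqslant \gamma_k\ \text{ for all }k\Bigr\},\qquad \gamma_k=\tfrac12\,\bar k\,e^{-2\bar k/m}.
\end{align*}
A point $y$ of the Voronoi cell of $A_d^*$ satisfies $\langle y,v\rangle\leqslant\frac12\|v\|_2^2$ for every permutation $v$ of every $v_k$. These are the inequalities defining $\Pi_m$. So $\Pi_m$ contains the Voronoi cell, and $\vol\Pi_m\geqslant1/m$. (The two sets are known to coincide~\cite[Chapter~21]{SPLAG}.)

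\begin{proposition}\label{pr:core}
Let $r_k=\bigl(\prod_{j=1}^d G_{kj}\bigr)^{1/d}$.
\begin{enumerate}
\item[(a)] The intersection of the balls of all normalized $N\in\cG$ equals
\[
\{y\in H: T_k(y)\leqslant r_k,\ 1\leqslant k\leqslant d\},
\]
and it contains $\frac2e\,\Pi_m$.
\item[(b)] The ball of every normalized $N\in\cN$ contains $\Gamma_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By (\ref{eq:lorentz}), each $T_k/r_k$ is a normalized measure. This gives one inclusion.

For the other, let $N$ be normalized, and let $y\neq0$ have nonincreasing coordinates. Choose $w\in H$ with $\langle w,\cdot\rangle\leqslant N$ and $\langle w,y\rangle=N(y)$. Sorting $w$ into nonincreasing order preserves both properties, by invariance of $N$ and the rearrangement inequality. Put $a_k=w_k-w_{k+1}\geqslant0$. Summation by parts shows that
\[
\sum_k a_kT_k\leqslant N\ \text{ on }H,\qquad \sum_k a_kT_k(y)=N(y).
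\]
Thus the body in (\ref{eq:lorentz}) contains $K_N$, and $\prod_j W_j\leqslant1$. The geometric mean is superadditive, so
\begin{equation}
\sum_k a_kr_k\leqslant\Bigl(\prod_j W_j\Bigr)^{1/d}\leqslant1. \label{eq:super}
\end{equation}
Consequently $N(y)\leqslant\max_k T_k(y)/r_k$, which is the other inclusion.

The ratio $G_{kj}/G_{kk}$ is $j/k$ for $j\leqslant k$, and $(m-j)/(m-k)$ for $j\geqslant k$. Using $k!\geqslant k^ke^{1-k}$, we get
\begin{equation}
r_k=\frac{k(m-k)}{m}\left(\frac{k!\,(m-k)!}{k^k(m-k)^{m-k}}\right)^{1/d}\geqslant\frac{k(m-k)}{e\,m}. \label{eq:rk}
\end{equation}
So the intersection contains $\frac2e\Pi_m$.

(b) The sequence $\gamma_k$ is concave, so there is a nonincreasing $z\in H$ with $T_k(z)=\gamma_k$. By (F1), it suffices to show that $N(z)\leqslant1$.

The isometry $\iota(y)=(-y_m,\ldots,-y_1)$ fixes $z$ and preserves $N$. Take $w$ as in (a) for the point $z$, and replace it by $(w+\iota w)/2$. Now $a_k=a_{m-k}$. Since $G_{kj}+G_{m-k,j}=\min(\bar j,\bar k)$, we have $W_j=\sum_k a_k\cdot\frac12\min(\bar j,\bar k)$. For $k\leqslant m/2$,
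\[
\Bigl(\prod_{j=1}^d\tfrac12\min(\bar j,k)\Bigr)^{1/d}
=\frac k2\Bigl(\frac{k!}{k^k}\Bigr)^{2/d}
\geqslant\frac k2\,e^{-2(k-1)/d}\geqslant\gamma_k .
\]
Superadditivity, applied as in (\ref{eq:super}), gives $N(z)=\sum_k a_k\gamma_k\leqslant1$.
\end{proof}

By Stirling's formula, (\ref{eq:rk}) is tight up to a factor $1+O(\ln m/m)$ for all $k$ at once. So the intersection in (a) agrees with $\frac2e\Pi_m$ up to such a dilation. Since $k(m-k)/m\geqslant\bar k/2$, part (a) also gives
\begin{equation}
N(y)\leqslant2e\,\|y\|_\infty\qquad\text{for normalized }N\in\cG. \label{eq:cube}
\end{equation}

\subsection{The volume of $\Gamma_m$}

Let $\lambda\approx1.657$ be the positive root of $\frac1\lambda-\frac1{e^\lambda-1}=\frac1e$, and let
\begin{equation}
\kappa=\frac{\lambda\,e^{-\lambda/e}}{1-e^{-\lambda}}\approx1.113 . \label{eq:kappa}
\end{equation}
With these choices,
\begin{equation}
\kappa\,\exp\Bigl(-2\lambda\bigl(|x|-\tfrac1{2e}\bigr)\Bigr),\qquad |x|\leqslant\tfrac12, \label{eq:density}
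\end{equation}
is the density of a random variable $X$ with $\E|X|=\frac1{2e}$.

\begin{proposition}\label{pr:gamma}
$\vol\Gamma_m\geqslant m^{-C}\kappa^{-m}$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$ let $\phi(t)=1-\lambda^{-1}\ln\bigl(1+(e^\lambda-1)t\bigr)$, so that $\Pr(2|X|>\phi(t))=t$. We first show that
\begin{equation}
h(t):=te^{-t}-\int_0^t\phi\ \geqslant\ c\,t^2(1-t)^2. \label{eq:gap}
\end{equation}
Since $\phi(0)=1$, $\phi(1)=0$, and $\int_0^1\phi=1/e$, both $h$ and $h'$ vanish at $0$ and at $1$. By Rolle's theorem, $h''$ has zeros $0<t_1<t_2<1$. With $t_0=1/(e^\lambda-1)$,
\[
h''(t)=\frac1{\lambda(t+t_0)}-(2-t)e^{-t}.
\]
This has the sign of the strictly convex function $t-\ln(2-t)-\ln(\lambda(t+t_0))$. So $h''$ is positive on $[0,t_1)\cup(t_2,1]$ and negative on $(t_1,t_2)$. It follows that $h>0$ on $(0,t_1]\cup[t_2,1)$, and by concavity also on $[t_1,t_2]$. Together with $h''(0),h''(1)>0$, this proves (\ref{eq:gap}).

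We may assume that $m$ is large. Let $Z=(X_1,\ldots,X_m)$ consist of independent copies of $X$, and let $\mathcal E$ be the event
\[
\Bigl|\sum_i X_i\Bigr|\leqslant1,\qquad \Bigl|\sum_i|X_i|-\frac m{2e}\Bigr|\leqslant1 .
\]
The pair $(X,|X|)$ is bounded, has nonsingular covariance, and its characteristic function has modulus less than $1$ away from the origin. For such a pair, Stone's local limit theorem~\cite{Stone} says that a centered sum of $m$ copies falls in a fixed square with probability asymptotic to a positive multiple of $1/m$. Hence $\Pr(\mathcal E)\geqslant c/m$.

Fix $1\leqslant k\leqslant m/2$, and put $t=2k/m$ and $\tau=\phi(t)/2$. We have $T_k(Z)\leqslant k\tau+\sum_i(X_i-\tau)_+$. The right side has mean $\frac m4\int_0^t\phi=\gamma_k-\frac m4h(t)$. Let $F$ be its deviation from this mean. There are two cases.
\begin{itemize}
\item If $t\leqslant\frac12$, each term $(X_i-\tau)_+$ is at most $Ct$, and is nonzero with probability $t/2$. By Bernstein's inequality, $F\leqslant C\sqrt{mt^3\ln m}+Ct\ln m$ outside an event of probability at most $m^{-3}$.
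\item If $t>\frac12$, write $(x-\tau)_+=x_+-\min(x_+,\tau)$. On $\mathcal E$, the sum $\sum_i(X_i)_+$ is within $1$ of its mean. Since $\tau\leqslant C(1-t)$, Hoeffding's inequality gives $F\leqslant1+C(1-t)\sqrt{m\ln m}$ on $\mathcal E$, outside an event of probability at most $m^{-3}$.
\end{itemize}
In both cases, (\ref{eq:gap}) and the arithmetic--geometric mean inequality give $F\leqslant\frac m4h(t)+Ct\ln m$. The same argument applies to $-Z$. So on an event $\mathcal E'\subset\mathcal E$ of probability at least $c/m$,
\[
T_k(\pm Z)\leqslant\gamma_k+C\,\frac{k\ln m}{m}\qquad\text{for all }k\leqslant m/2 .
\]
Subtracting the average coordinate from $Z$ changes these sums by at most $k/m$. Since $\gamma_k\geqslant k/(2e)$, the resulting vector lies in $(1+C\ln m/m)\,\Gamma_m$.

On $\mathcal E$, the density of $Z$ is at most $e^{2\lambda}\kappa^m$. So $\mathcal E'$, viewed as a subset of $\mathbb{R}^m$, has Lebesgue measure at least $c\,\kappa^{-m}/m$. Each of its slices $\sum_i x_i=\sigma$, $|\sigma|\leqslant1$, translates into the dilate above, whose volume is at most $m^C\vol\Gamma_m$. The claim follows.
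\end{proof}

\subsection{Covering the simplex at high rates}

We next show that (\ref{eq:volbound}) is nearly attained, uniformly in $m$ and $N$. Some care is needed to keep the reconstruction points inside $\Omega_m$. We will use the inequality
\begin{equation}
\sum_{j=0}^d\binom mj B^j\frac{n^{d-j}}{(d-j)!}\leqslant m\,\frac{(n+Bd)^d}{d!}\qquad(n,B>0), \label{eq:sum}
\end{equation}
which follows from $\binom mj\leqslant m\binom dj$ and $d!/(d-j)!\leqslant d^j$.

\begin{proposition}\label{pr:cover}
There is an absolute constant $C_0\geqslant3$ such that, for $R\geqslant C_0m$ and every normalized $N\in\cG$,
\[
s\leqslant D_N^*(R)\leqslant(1+C\varepsilon)\,s .
\]
\end{proposition}

\begin{proof}
Let $\rho=R/d$ and $\eta=2^{-\rho/2}$. We may take $C_0$ as large as needed.

{\em Truncating the ball.} Suppose that $y\in K_N$ and $\|y\|_1=am$. Then $\max_k T_k(y)=am/2$, so $T_k(y)\geqslant a\bar k/2$ by concavity. By (F1), $K_N$ contains $\frac a2K_{L_\infty}$. Now (\ref{eq:sections}) gives $a\leqslant m^{1/d}\leqslant2$.

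Let $U$ be uniform on $K_N$. By invariance, $\E U=0$ and $\E|U_i|\leqslant2$. For $L\geqslant1$, let $Y_i$ be the integer nearest to $U_i/L$. The tail bound in (F3) shows that each $Y_i$ has entropy at most $Ce^{-cL}$.

The function $\psi(x)=\ln\Pr(\|U-x\|_\infty\leqslant L)$ is concave, again by (F3). Two points with the same vector $Y$ are within $L$ of each other in $L_\infty$. So $\psi(U)$ is at least the logarithm of the probability of the observed value of $Y$. Jensen's inequality gives
\[
\psi(0)\geqslant\E\,\psi(U)\geqslant-Cme^{-cL}.
\]
Take $L$ to be a sufficiently large absolute multiple of $\rho$. Then
\[
K=\{y\in K_N:\|y\|_\infty\leqslant L\}\quad\text{satisfies}\quad \exp(-d\,2^{-\rho})\leqslant\vol K\leqslant1 .
\]

{\em Sections.} For a set $S$ of $j<d$ letters, let $K_S=\{y\in K: y_i=0\text{ for }i\in S\}$, a body of dimension $d-j$. The $S$-coordinates of a uniform point of $K$ have a log-concave density $u$ on $[-L,L]^j$ with mean zero. Hence $\ln u(0)\geqslant\int u\ln u\geqslant-j\ln(2L)$, that is,
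\begin{equation}
\vol K_S\geqslant(2L)^{-j}\vol K. \label{eq:spingarn}
\end{equation}
This is a case of Spingarn's inequality~\cite{Spingarn}.

{\em The quantizer.} Let $n\geqslant m(L+1)$ be a real number. Given $p$, put $x=np$ and $S=\{i:x_i<L+1\}$. Then $j=|S|\leqslant d$. Round the coordinates in $S$ up or down to multiples of $\eta$, keeping the running sum of errors in $[0,\eta)$. Restore the total by changing one coordinate outside $S$. The resulting vector $x'$ has $\|x-x'\|_\infty\leqslant\eta$, and $x'_i\geqslant L$ outside $S$. Its restriction to $S$ has at most $(4L/\eta)^j$ possible values.

Fix $S$ and this restriction. The other coordinates of $x'$ lie in a simplex $\Delta$ of nonnegative vectors with a known sum, and $\vol\Delta\leqslant n^{d-j}/(d-j)!$. Cover the affine hull of $\Delta$ by translates of $K_S$ as in (F2). By averaging over shifts of this covering, and by (\ref{eq:spingarn}), we may assume that at most
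\[
\frac{Cm^2(2L)^j}{\vol K}\cdot\frac{n^{d-j}}{(d-j)!}
\]
centers lie in $\Delta$. If $j=d$, one center suffices, and the same bound holds.

Replace the coordinates of $x'$ outside $S$ by the center of a translate that covers them. This center lies in $\Delta$, because those coordinates are at least $L$. Dividing by $n$, we obtain $f(p)\in\Omega_m$. By (\ref{eq:cube}),
\[
D_N(f)\leqslant(1+2e\eta)/n .
\]

{\em The rate.} By (\ref{eq:sum}), $f$ has at most $\theta^{-d}(n+8L^2d/\eta)^d/d!$ values, where $\theta=(Cm^3)^{-1/d}\exp(-2^{-\rho})$. Choose $n$ to make this bound equal to $2^R$. Then
\[
ns=\theta-8L^2ds/\eta=\theta-O\bigl(\rho^22^{-\rho/2}\bigr).
\]
Here $\theta\geqslant c$ and $\theta=1-O(\varepsilon)$. For large $C_0$ we get $ns\geqslant c$, so $n\geqslant c\,d\,2^\rho\geqslant m(L+1)$, as required. Also $1/n\leqslant(1+C\varepsilon)s$ and $\eta\leqslant\varepsilon$, which completes the proof.
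\end{proof}

\subsection{Low rates}

The next argument follows the usual sparse-vector method for entropy numbers~\cite{Schutt,EN}, adapted to asymmetric measures on $H$.

\begin{proposition}\label{pr:low}
If $0\leqslant R\leqslant C_0m$, then $\beta^*_{\cG}(m,R)\leqslant C$.
\end{proposition}

\begin{proof}
Let $k_0\geqslant0$ be the largest integer with $\binom{m+k_0}{k_0}\leqslant2^R$. Round each $p_i$ down to a multiple of $1/k_0$, or to zero if $k_0=0$, and spread the missing mass equally over all letters. This is a quantizer of rate $R$. Put $k=\max(k_0,1)$. The error $y$ is the projection onto $H$ of a vector with coordinates in $[0,1/k]$ and sum at most $1$. Let $N$ be normalized.

If $k\geqslant m/20000$, then $N(y)\leqslant C/m$ by (\ref{eq:cube}), while $D_N^*(R)\geqslant s\geqslant c/m$.

Now suppose that $k<m/20000$. The vector $ky$ is a convex combination of $0$ and permutations of $v_1,\ldots,v_k$. Since $G_{ij}/(m-j)$ is nondecreasing in $j$, we have $G_{ij}\leqslant2G_{ik}$ for $j\leqslant k$. By (F1), $N(y)\leqslant2N(v_k)/k$.

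Consider any competing quantizer of rate $R$. It has fewer than $\binom{m+k+1}{k+1}\leqslant(em/k)^{2k}$ values. Each value $q$ has at most $16k$ letters with $q_i\geqslant1/(16k)$. A random set of $8k$ letters contains $4k$ or more of them with probability at most $2^{8k}(16k/m)^{4k}$. The product of this probability and the number of values is at most $(4096\,e\,k/m)^{2k}<1$.

So there is a distribution $p$, uniform on $8k$ letters, such that $T_k(p-q)\geqslant1/16$ for every value $q$. The function $i\mapsto G_{ik}$ is linear on each side of $k$, and $G_{kk}\leqslant k$. Concavity therefore gives $T_i(p-q)\geqslant G_{ik}/(16k)$ for all $i$. By (F1), $D_N^*(R)\geqslant N(v_k)/(16k)$, and the loss is at most $32$.
\end{proof}

\subsection{The optimal loss}

These propositions combine to give our main result.

\begin{theorem}\label{th:main}
For all $m\geqslant3$ and $R\geqslant0$, with $\varepsilon=\frac{\ln m}{m}+2^{-R/(3m)}$ and $\kappa$ as in (\ref{eq:kappa}),
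\begin{align}
\beta^*_{\cG}(m,R)&=\tfrac e2+O(\varepsilon), \label{eq:mainG}\\
\beta^*_{\cN}(m,R)&=\kappa+O(\varepsilon). \label{eq:mainN}
\end{align}
Formula (\ref{eq:mainG}) also holds for every subclass of $\cG$ containing $\max_i y_i$ and $\max_i(-y_i)$. Formula (\ref{eq:mainN}) also holds for every subclass of $\cN$ containing $L_1$ and $L_\infty$.
\end{theorem}

\begin{proof}
If $R<C_0m$, then $\varepsilon\geqslant c$, and the claims follow from Proposition~\ref{pr:low}. Assume that $R\geqslant C_0m$.

{\em Upper bounds.} Let $P=\frac2e\Pi_m$ for the class $\cG$, and $P=\Gamma_m$ for the class $\cN$. Apply Proposition~\ref{pr:cover} to the measure with ball $(\vol P)^{-1/d}P$. We obtain a quantizer whose errors lie in $(1+C\varepsilon)\,s\,(\vol P)^{-1/d}P$. By Proposition~\ref{pr:core} and (\ref{eq:volbound}), its loss is at most $(1+C\varepsilon)(\vol P)^{-1/d}$. The upper bounds now follow from $\vol\Pi_m\geqslant1/m$ and Proposition~\ref{pr:gamma}.

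{\em Lower bound in (\ref{eq:mainG}).} The two measures are $T_1$ and $T_d$, and their balls have volume $m^d/d!$. By Proposition~\ref{pr:cover} and Stirling's formula, each has $D^*(R)\leqslant(1+C\varepsilon)s/e$. If a quantizer has loss $\beta$ over this pair, its errors satisfy $\|y\|_\infty\leqslant a$, where $a=(1+C\varepsilon)\beta s/e$. This set has volume at most $(2a)^d$. By (\ref{eq:volbound}), $2a\geqslant s$, so $\beta\geqslant e/2-O(\varepsilon)$.

{\em Lower bound in (\ref{eq:mainN}).} Proposition~\ref{pr:cover} and (\ref{eq:sections}) give
\begin{equation}
D^*_{L_\infty}(R)\leqslant(1+C\varepsilon)\frac s2,\qquad D^*_{L_1}(R)\leqslant(1+C\varepsilon)\frac{sd}{2e}. \label{eq:L1}
\end{equation}
Let a quantizer have loss $\beta$ over this pair, and put $a=(1+C\varepsilon)\beta s$. The first $d$ coordinates of its errors satisfy
\[
|y_i|\leqslant\frac a2,\qquad \sum_{i\leqslant d}|y_i|\leqslant\frac{ad}{2e}.
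\]
By (\ref{eq:density}), the joint density of $d$ independent copies of $aX$ is at least $(\kappa/a)^d$ on this set. So the set has volume at most $(a/\kappa)^d$. By (\ref{eq:volbound}), $a\geqslant\kappa s$, so $\beta\geqslant\kappa-O(\varepsilon)$.
\end{proof}

If the encoder knew which of the two measures applied, it could use the union of two codebooks at a cost of one bit. The lower bounds thus come from having to choose one reconstruction for both.

\section{FAST ALGORITHMS}

Our basic step is {\em type rounding with step $\delta$}, a rescaled form of the algorithm in~\cite{Reznik}. Its input is a nonnegative vector whose sum is a multiple of $\delta$. It rounds all coordinates down to multiples of $\delta$, and then adds $\delta$ to those with the largest remainders until the sum is restored. This takes $O(m)$ operations. The coordinates of the error $y$ lie in an interval of length $\delta$. By (\ref{eq:G}) and $G_{kj}\leqslant G_{kk}$,
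\begin{equation}
y\in2\delta\,\Pi_m . \label{eq:round}
\end{equation}

Both $\Pi_m$ and $\Gamma_m$ have the form $\{T_k\leqslant m\Psi(k/m)\}$, where $\Psi$ is concave and independent of $m$. By Jensen's inequality, both families are closed under concatenation:
\begin{equation}
\Pi_j\times\Pi_l\subset\Pi_{j+l},\qquad \Gamma_j\times\Gamma_l\subset\Gamma_{j+l}. \label{eq:concat}
\end{equation}
Running times below count the arithmetic operations, including floors, needed to find the reconstruction point. They do not include computing its index.

\subsection{Algorithm design}

Proposition~\ref{pr:core} points to the dual type lattice. However, the point of this lattice nearest to $p$ may have negative coordinates, so we handle small probabilities separately. Step~3 below is the nearest-point method for $A^*_{l-1}$ from~\cite{MCQ}.

\begin{algorithm}\label{al:dual}
The inputs are $p\in\Omega_m$ and an integer $n\geqslant m$.
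\begin{enumerate}
\item Apply type rounding with step $1/m$ to $np$, obtaining $x$. Put $S=\{i:x_i<\frac12\}$ and $\sigma=\sum_{i\in S}x_i$.
\item If $\sigma>0$, apply type rounding with step $\sigma/\lceil2\sigma\rceil$ to the coordinates in $S$.
\item Sort the other $l=m-|S|$ coordinates by fractional part. For each $t=0,\ldots,l-1$, round them down, add $1$ to the $t$ with the largest fractional parts, and add a common constant to restore their sum. Keep the candidate with the least Euclidean error.
\item Divide the resulting vector by $n$.
\end{enumerate}
\end{algorithm}

With running sums in step~3, this takes $O(m\log m)$ operations.

\subsection{Analysis}

\begin{theorem}\label{th:dual}
For $n\geqslant m$, Algorithm~\ref{al:dual} defines a quantizer $f$ of rate $R=\log_2\bigl(m^4(n+5d)^d/d!\bigr)$, and
\[
\beta_{\cG}(f)\leqslant\frac e2\Bigl(1+\frac2m\Bigr)\Bigl(1+\frac{5d}n\Bigr)m^{4/d}.
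\]
Hence it attains the limit in (\ref{eq:mainG}) as $m$ and $n/m$ tend to infinity.
\end{theorem}

\begin{proof}
Since $n\geqslant m$, we have $l\geqslant1$. Let $x'$ be the input of step~3. This step minimizes $\|x'-k-\alpha\one\|_2$ over $k\in\mathbb{Z}^l$ and $\alpha\in\mathbb{R}$. Indeed, for fixed $\alpha$ coordinatewise rounding is optimal, and up to a multiple of $\one$ it produces one of the integer vectors tried. For fixed $k$, the best $\alpha$ restores the sum.

The error of step~3 therefore lies in the Voronoi cell of $A^*_{l-1}$, and so in $\Pi_l$. Its coordinates are less than $\frac12$, so the output is nonnegative. By (\ref{eq:round}), the error of step~2 lies in $\Pi_{|S|}$, and that of step~1 lies in $\frac2m\Pi_m$. Using (\ref{eq:concat}), we obtain $n(p-f(p))\in(1+\frac2m)\Pi_m$. Proposition~\ref{pr:core} gives
\[
D_N(f)\leqslant\frac e{2n}\Bigl(1+\frac2m\Bigr)\qquad\text{for normalized }N\in\cG.
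\]

It remains to count outputs. Fix $S$, with $|S|=j$, and one of the at most $m^2$ values of $\sigma$. Since $\lceil2\sigma\rceil\leqslant j$, step~2 has at most $4^j$ outputs. The coordinates produced by step~3 share one fractional part, which has at most $l$ possible values. Given this value, their integer parts are nonnegative and have a fixed sum not exceeding $n$. So step~3 has at most $m(n+d)^{d-j}/(d-j)!$ outputs.

By (\ref{eq:sum}), the total is at most $2^R$. Since $s=m^{-4/d}/(n+5d)$, the claim follows from (\ref{eq:volbound}).
\end{proof}

\subsection{An improvement for norms}

The constant $\kappa$ can be approached with precomputed tables. Fix an integer $b\geqslant3$. For each $l$ with $b\leqslant l<2b$, choose a periodic set $\Lambda_l$ such that $\Lambda_l+\Gamma_l$ covers the zero-sum hyperplane of $\mathbb{R}^l$. By (F2) and Proposition~\ref{pr:gamma}, we can take it to have $\nu_l\leqslant l^C\kappa^l$ points per unit volume.

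\begin{algorithm}\label{al:block}
The inputs are $p\in\Omega_m$, with $m\geqslant b$, and an integer $n\geqslant1$.
\begin{enumerate}
\item Apply type rounding with step $1/b$ to $np$. Split the result into fixed blocks with lengths in $[b,2b)$.
\item For each block $x$, of length $l$ and sum $\sigma$, find $q\in\frac\sigma l\one+\Lambda_l$ with $x-q\in\Gamma_l$. Replace $x$ by $q$ if $q\geqslant0$, and keep $x$ otherwise.
\item Divide the resulting vector by $n$.
\end{enumerate}
\end{algorithm}

By periodicity, each block requires $O_b(1)$ operations, so the total is $O_b(m)$.

\begin{theorem}\label{th:block}
For $m\geqslant b\geqslant3$, let $f$ be the quantizer of Algorithm~\ref{al:block}, with $R$ the binary logarithm of its number of values. Then
\[
\beta_{\cN}(f)\leqslant\kappa\Bigl(1+O\Bigl(\frac{\ln b}b\Bigr)\Bigr)\Bigl(1+O_b\Bigl(\frac mn\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
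By (\ref{eq:round}) and (\ref{eq:concat}), $n(p-f(p))\in\frac2b\Pi_m+\Gamma_m$. So $D_N(f)\leqslant(1+e/b)/n$ for every normalized norm, by Proposition~\ref{pr:core}.

Consider a block of length $l$ and sum $u/b$, where $u$ is an integer. By periodicity, the number of nonnegative candidates $q$ is at most
\[
\nu_l\frac{(u/b)^{l-1}}{(l-1)!}+O_b\bigl((u+1)^{l-2}\bigr).
\]
If $q$ has a negative coordinate, then $x$ has a coordinate below $\frac12$. There are only $O_b((u+1)^{l-2})$ such blocks $x$. Hence, for a suitable integer $M=O_b(1)$, the block has at most $\nu_l\,b^{1-l}\binom{u+M+l-1}{l-1}$ outputs.

There are $B\leqslant m/b$ blocks, and their values of $u$ add up to $nb$. Multiplying the bounds and applying Vandermonde's convolution, we get
\[
2^R\leqslant\kappa^m(2b)^{CB}\,b^{B-m}\binom{nb+MB+d}{d}
\leqslant\kappa^m\,b^{O(m/b)}\,\frac{(n+O_b(m))^d}{d!}.
\]
Thus $1/s\leqslant\kappa\,b^{O(1/b)}(n+O_b(m))$, and (\ref{eq:volbound}) completes the proof.
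\end{proof}

\section{COMPARISON WITH THE TYPE LATTICE}

\begin{proposition}\label{pr:type}
Let $f$ be type rounding with step $1/n$, and suppose that $R=\log_2\binom{n+d}{d}\geqslant C_0m$. Then $\beta_{\cG}(f)$ and $\beta_{\cN}(f)$ both equal $e+O(\varepsilon)$.
\end{proposition}

\begin{proof}
We have $1/(n+d)\leqslant s\leqslant1/n$. The assumption gives $n\geqslant m$, and hence $d/n\leqslant2ds=O(\varepsilon)$. By (\ref{eq:round}) and Proposition~\ref{pr:core}, $D_N(f)\leqslant e/n$ for every normalized $N\in\cG$. So the loss is at most $e(1+d/n)$.

For $n\geqslant m$, the $L_1$ covering radius of the type lattice is $2\lfloor m/2\rfloor\lceil m/2\rceil/(mn)$ \cite[Proposition~2]{Reznik}. This is at least $d/(2n)$. Comparison with (\ref{eq:L1}) gives the lower bound.
\end{proof}

Since $s$ is proportional to $2^{-R/d}$, a loss $\beta$ corresponds at high rates to about $\log_2\beta$ extra bits per letter. The table shows the limits as $m$ and $n/m$ tend to infinity. In the last row, $b$ tends to infinity afterwards.
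\begin{center}
\begin{tabular}{llccc}
\hline
Quantizer & Class & Loss & Bits per letter & Best possible\\
\hline
Type lattice & $\cG$ or $\cN$ & $e\approx2.718$ & $1.443$ & no\\
Algorithm~\ref{al:dual} & $\cG$ & $e/2\approx1.359$ & $0.443$ & yes\\
Algorithm~\ref{al:block} & $\cN$ & $\kappa\approx1.113$ & $0.154$ & yes\\
\hline
\end{tabular}
\end{center}

\section{CONCLUSIONS}

A distribution can be quantized without knowing the permutation-invariant measure of error, at a loss bounded by an absolute constant for all alphabet sizes and rates. As $m$ and $R/m$ grow, the optimal loss tends to $\kappa$ for norms, and to $e/2$ when asymmetric measures are included. In the second setting, the dual type lattice with a boundary correction is asymptotically optimal among all quantizers. We have not determined the sharp loss at a fixed number of bits per letter. The Kullback--Leibler distance, which is not a function of $p-q$ alone, is also outside our results.

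\end{document}
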